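# How large must the coefficients be? A tight inverse-Ackermann integrality gap for the feedback vertex set problem in undirected graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chudak, Goemans, Hochbaum and Williamson gave two formulations of the weighted feedback vertex set problem in undirected graphs whose integrality gap is at most two. Both use vertex degrees as coefficients. We ask whether a formulation with one variable per vertex can do without such coefficients. We show that the relaxation consisting of all valid inequalities with 0–1 coefficients has worst-case integrality gap $\Theta(2^{\alpha(n)})$ on $n$-vertex graphs, where $\alpha$ is the inverse Ackermann function. If the coefficients may range over $0,1,\dots,K$, the gap is $\Theta(2^{\alpha(n,K)})$, uniformly in $K$, for a two-parameter version of $\alpha$. The same is true if the coefficients are arbitrary reals that take at most $K$ distinct non-zero values in each inequality. Thus no fixed $K$ gives a constant gap, although $K=\log^* n$ does.

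*Keywords:* Integrality gap; Feedback vertex set; Rank inequalities; Inverse Ackermann function

---

Let $G=(V,E)$ be an undirected graph on $n$ vertices with non-negative vertex weights $w_v$. A *feedback vertex set* (fvs) is a set of vertices whose removal leaves a forest, and the problem FVS asks for one of least weight. Bafna, Berman and Fujito [2] and Becker and Geiger [4] approximated FVS within a factor of 2. The obvious integer program has a variable $x_v$ for each vertex and a covering constraint for each cycle, and its integrality gap is $\Theta(\log n)$ [3, 10].

Chudak, Goemans, Hochbaum and Williamson [7] found two formulations with gap at most 2. For $S\subseteq V$, let $d_S(v)$ be the degree of $v$ in the induced subgraph $G[S]=(S,E[S])$. Let $b(S)=|E[S]|-|S|+1$, and let $\tau(S)$ be the least cardinality of an fvs of $G[S]$. Their first formulation consists of the *density inequalities*
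$$\sum_{v\in S}(d_S(v)-1)x_v\ge b(S),\qquad E[S]\neq\emptyset. \tag{1}$$
In their second formulation, the constraint for $S$ is the sum of (1) and the *rank inequality*
$$\sum_{v\in S}x_v\ge\tau(S). \tag{2}$$

The first summand alone gives a gap of 2. In this note we ask what the second summand gives alone. The rank inequalities include the cycle constraints. They also solve every unweighted instance exactly, so the usual bad examples for the cycle formulation do not apply to them. Since they imply every valid inequality with 0–1 coefficients, we are asking whether the degrees in (1) are needed at all. As far as we know, the only upper bound on their gap was the $O(\log n)$ inherited from the cycle formulation, and no super-constant lower bound was known.

We show that the gap is $\Theta(2^{\alpha(n)})$. More generally, we determine it up to an absolute constant factor when every inequality is limited to the coefficients $0,\dots,K$, or to $K$ distinct non-zero coefficients of any size (Theorem 2.1). The lower bound extends to vertex deletion into any proper minor-closed class that contains the forests. We also obtain a statement about unweighted graphs: every graph with $n$ vertices and at least $3n/2$ edges has a non-empty set $S$ with $\tau(S)=\Omega(2^{-\alpha(n)}|S|)$, and this order is best possible. A shortest cycle guarantees only $\Omega(|S|/\log n)$.

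Our results concern formulations in the variables $x_v$ alone. With additional variables, gap 2 can be reached using coefficients $0,\pm1$, as shown by Chandrasekaran, Chekuri, Fiorini, Kulkarni and Weltge [5]. Chandrasekaran, Chekuri and Kulkarni [6] recently gave an iterative rounding algorithm for (1), and remarked that its general coefficients set it apart from most uses of that method. Inequalities with small coefficients have been studied for the minimum knapsack problem [11]. The closest question that we know of compares 0–1 weights with general weights for independent sets. There, Dvořák, Ossona de Mendez and Wu [9] separated the Hall ratio from the fractional chromatic number, using degree weights and 1-subdivisions. Steiner [15] showed that the worst ratio is $(\log n)^{1-o(1)}$.

Our proofs borrow from work on regular subgraphs. The upper bound starts from a theorem of Pyber, Rödl and Szemerédi [14] and sorts vertices into ranges of degrees, as do Janzer and Sudakov [12]. Degree ranges also appear in a recent inverse-Ackermann bound for cycles with many chords [8]. The lower bound uses random layers of rapidly decreasing size, an idea from [14] that is also used in [9, 15]. We add a recursion that doubles distances each time it goes one step deeper. A nested recursion of the same general kind was used for graphs of large girth by Alon, Kostochka, Reiniger, West and Zhu [1].

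Section 1 contains two lemmas on subgraphs. Section 2 defines the formulations and states the main theorem, and Section 3 proves the upper bound. In Section 4 we construct a family of graphs, from which Section 5 derives the lower bound and two corollaries.

## 1. Some lemmas

Graphs are simple, while multigraphs may have loops and parallel edges. For a vector $a$ we write $a(S)=\sum_{v\in S}a_v$.

For a multigraph $Q$, let $\mu(Q)$ be $|E(Q)|-|V(Q)|$ plus the number of components. This is the least number of edges whose deletion leaves a forest. It does not change when we subdivide an edge or delete a vertex of degree at most one, and it does not decrease when we identify two vertices. If $G[S]$ is connected, then $\mu(G[S])=b(S)$.

Let $Q$ be a subgraph of $G$ without isolated vertices. Applying [7, Theorem 1.1] to each component of $Q$ shows that the incidence vector of every fvs of $G$ satisfies
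$$\sum_{v\in V(Q)}(d_Q(v)-1)x_v\ge\mu(Q). \tag{3}$$

We write $f^{(r)}$ for the $r$-fold iterate of $f$. For integers $t\ge3$, define
$$A_0(t)=2^t,\qquad A_{j+1}(t)=A_j^{(t)}(t).$$
Each $A_j$ is increasing, $A_j(t)\ge2^t$, and
$$A_{j+1}(t)\ge A_j^{(3)}(t)\ge 2A_j(t). \tag{4}$$
For $K\ge1$, let
$$\alpha(n,K)=\min\{j\ge0: A_j(K+2)\ge n\},\qquad \alpha(n)=\alpha(n,1).$$
The function $\alpha(n)$ differs from the usual versions of the inverse Ackermann function by at most an additive constant.

For a set $Y$ of vertices, a *$Y$-path* is either a path with at least one edge that meets $Y$ exactly in its two ends, or a cycle that meets $Y$ in exactly one vertex.

**Lemma 1.1.** *For every graph $Q$ and every $Y\subseteq V(Q)$, there are at least $\frac12(\mu(Q)-\mu(Q-Y))$ edge-disjoint $Y$-paths in $Q$.*

**Proof.** Let $\lambda_0$ be the number of edges inside $Y$. For each component $W$ of $Q-Y$, let $\lambda_W$ be the number of edges between $W$ and $Y$. A spanning tree of each $W$, together with at most one edge from each $W$ to $Y$, forms a forest. Hence
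$$\mu(Q)\le\mu(Q-Y)+\lambda_0+\sum_W\max(\lambda_W-1,0).$$

Each edge inside $Y$ is a $Y$-path. For each $W$, take $2\lfloor\lambda_W/2\rfloor$ of its edges to $Y$. Pair them so as to minimize the total length of the paths that join their ends in the spanning tree of $W$. These tree paths are edge-disjoint, since two paths with a common edge could be paired differently and shortened. This gives $\lfloor\lambda_W/2\rfloor\ge\frac12\max(\lambda_W-1,0)$ further $Y$-paths for each $W$. □

We use the following result; see also [12, Theorem 3.8].

**Theorem 1.2** (Pyber, Rödl and Szemerédi [14]). *There is an integer $C_0\ge1$ with the following property. If $\Delta\ge2$, then every graph with $p\ge1$ vertices, maximum degree at most $\Delta$ and at least $C_0\,p\log_2\Delta$ edges has a 3-regular subgraph.*

Let $C=24C_0$. The next lemma says that each doubling of the length of the edges of this subgraph lets us move one step up the Ackermann hierarchy.

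**Lemma 1.3.** *Let $j\ge0$ and $t\ge2C^2$ be integers. Let $M$ be a multigraph with $p\ge1$ vertices, at least $Ctp$ edges, and maximum degree at most $A_j(t)^3$. Then $M$ has a subgraph $Q$ of maximum degree at most 3 such that*
$$0<|E(Q)|\le3\cdot2^j\mu(Q).$$

**Proof.** A loop, a pair of parallel edges and a 3-regular graph all satisfy $|E(Q)|\le3\mu(Q)$. We may therefore assume that $M$ is simple. We use induction on $j$. For $j=0$, apply Theorem 1.2 with $\Delta=2^{3t}$.

Let $j\ge1$ and $d=Ct/2$. The graph $M$ has a bipartite subgraph with at least $dp$ edges, which in turn has a non-empty subgraph of minimum degree at least $d$. Call its sides $X$ and $Z$, where $|X|\ge|Z|$. Keep exactly $d$ edges at each vertex of $X$. From now on, degrees are measured in this graph, which has $d|X|$ edges.

Let $Z_*$ be the set of vertices of $Z$ of degree at most $t^3$. Suppose that at least half of the edges end in $Z_*$. Then the subgraph induced by $X\cup Z_*$ has at least $d/4=3C_0t$ edges per vertex. Its maximum degree is at most $\max(d,t^3)\le2^{3t}$, so Theorem 1.2 finishes the proof.

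Otherwise, put $s_i=A_{j-1}^{(i)}(t)$, so that $s_0=t$ and $s_t=A_j(t)$. Partition $Z-Z_*$ into $Z_0,\dots,Z_{t-1}$, where $Z_i$ consists of the vertices whose degree lies in $(s_i^3,s_{i+1}^3]$. Let $X'$ be the set of vertices of $X$ with more than $t$ neighbors in $Z-Z_*$. Then $d|X'|+t|X|>d|X|/2$, and so $|X'|>|X|/4$.

Each vertex of $X'$ has two neighbors in a common class $Z_i$. Choose one such pair for each vertex of $X'$, and make it an edge of a multigraph $M_i$ on $Z_i$. Since $\sum_is_i^3|Z_i|\le d|X|$, we have
$$\sum_i|E(M_i)|>\frac{|X|}4\ge\sum_i\frac{s_i^3|Z_i|}{2Ct}.$$
Hence some $i$ satisfies
$$|E(M_i)|>\frac{s_i^3|Z_i|}{2Ct}\ge Cs_i|Z_i|,$$
where the last step uses $s_i\ge t\ge2C^2$. The maximum degree of $M_i$ is at most $s_{i+1}^3=A_{j-1}(s_i)^3$. We may thus apply the induction hypothesis to $M_i$, with $j-1$ and $s_i$.

Replace each edge of the resulting subgraph by the two-edge path from which it came. The middle vertices of these paths are distinct vertices of $X$. The replacement therefore doubles the number of edges, preserves $\mu$, and keeps all degrees at most 3. □

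## 2. Formulations with restricted coefficients

An inequality $\sum_va_vx_v\ge\beta$ is *valid* if the incidence vector of every fvs satisfies it. For an integer $K\ge1$, we consider two relaxations.

- $P_K(G)$ is the set of $x\ge0$ satisfying all valid inequalities with every $a_v\in\{0,1,\dots,K\}$.
- $P^*_K(G)$ is the set of $x\ge0$ satisfying all valid inequalities in which the $a_v$ are real and take at most $K$ distinct non-zero values.

Clearly $P_K^*(G)\subseteq P_K(G)$. If $a$ is the incidence vector of $S$, the largest valid right-hand side is $\tau(S)$. Optimizing over $P_1(G)$ therefore means solving
$$\begin{aligned}(RANK)\quad\text{Min.}\ &\sum_{v\in V}w_vx_v\\ \text{s.t.}\ &\sum_{v\in S}x_v\ge\tau(S),&&S\subseteq V,\\ &x_v\ge0,&&v\in V.\end{aligned}$$

Consider the ratio of the least weight of an fvs to the minimum of $\sum_v w_vx_v$ over $P_K(G)$. Let $g(n,K)$ be its supremum over all graphs with at most $n$ vertices and all weights $w\ge0$ for which the numerator is positive. Define $g^*(n,K)$ in the same way from $P_K^*(G)$. Then $1\le g^*(n,K)\le g(n,K)$ for $n\ge3$.

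**Theorem 2.1.** *There is an absolute constant $c$ such that, for all $n\ge3$ and $K\ge1$,*
$$\frac{2^{\alpha(n,K)}}{640}\le g^*(n,K)\le g(n,K)\le c\,2^{\alpha(n,K)}.$$

The proof occupies Sections 3–5. We first record three special cases.

**Corollary 2.2.** *The integrality gap of $(RANK)$ is $\Theta(2^{\alpha(n)})$. Both $g(n,K)$ and $g^*(n,K)$ are still $\Theta(2^{\alpha(n)})$ for $K=\alpha(n)$, and both are $O(1)$ for $K=\log^*n$.*

**Proof.** The first statement is the case $K=1$. For the second, let $K=\alpha(n)\ge2$. By (4), $K+2\le A_{K-2}(3)$. Hence $A_{K-2}(K+2)\le A_{K-1}(3)<n$, which gives $\alpha(n)-1\le\alpha(n,K)\le\alpha(n)$. For the third, note that $A_1(\log^*n+2)\ge n$. □

## 3. The upper bound

We show that the inequalities with small coefficients imply, up to a factor $O(2^{\alpha(n,K)})$, all the density inequalities used by the primal–dual method.

Fix $K_0\ge3$ so large that, for every $K\ge K_0$, the integer $t=\lfloor(K-1)/(16C)\rfloor$ satisfies $t\ge2C^2$ and $2^t\ge K+2$.

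**Lemma 3.1.** *Let $K\ge K_0$, let $G$ have at most $n$ vertices, and let $x\in P_K(G)$. If $G[S]$ is connected and has minimum degree at least two, then*
$$b(S)\le96\cdot2^{\alpha(n,K)}\sum_{v\in S}(d_S(v)-1)x_v.$$

**Proof.** Write $\alpha=\alpha(n,K)$ and $H=G[S]$. Give each edge $uv$ the length $x_u+x_v$. The total length of a subgraph $Q$ is then $\ell(Q)=\sum_vd_Q(v)x_v$. Inequality (3), applied after discarding isolated vertices, shows that
$$\mu(Q)\le\ell(Q)\quad\text{for every subgraph $Q$ of maximum degree at most $K$.} \tag{5}$$

Let $b=b(S)=\mu(H)\ge1$ and $\varepsilon=\ell(H)/b$. Since $d_S(v)\le2(d_S(v)-1)$ for $v\in S$, it suffices to prove that $\varepsilon\ge1/(48\cdot2^\alpha)$. We may assume that $\varepsilon\le1/2$.

Let $Y$ be the set of vertices of degree greater than $K$ in $H$. From $\sum_{v\in S}(d_S(v)-2)=2b-2$ we get $|Y|\le2b/(K-1)$. By (5), $\mu(H-Y)\le\ell(H)\le b/2$. Lemma 1.1 now gives at least $b/4$ edge-disjoint $Y$-paths in $H$. Their total length is at most $\varepsilon b$, so at least $b/8$ of them have length at most $8\varepsilon$.

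Regard these short paths as the edges of a multigraph $M$ on $Y$. It has at least $b/8\ge(K-1)|Y|/16\ge Ct|Y|$ edges. Its maximum degree is at most
$$n\le A_\alpha(K+2)\le A_\alpha(A_\alpha(t))\le A_{\alpha+1}(t).$$
By Lemma 1.3, $M$ has a subgraph $Q$ of maximum degree at most 3 with $0<|E(Q)|\le6\cdot2^\alpha\mu(Q)$.

Let $\hat Q$ be the union of the $Y$-paths that correspond to the edges of $Q$. As the paths are edge-disjoint, $\hat Q$ arises from a subdivision of $Q$ by identifying vertices. Thus $\mu(\hat Q)\ge\mu(Q)$. In $\hat Q$, the vertices of $Y$ have degree at most 3 and all others have degree at most $K$. So (5) applies, and
$$\frac{|E(Q)|}{6\cdot2^\alpha}\le\mu(\hat Q)\le\ell(\hat Q)\le8\varepsilon|E(Q)|.$$
This is the required bound on $\varepsilon$. □

The endblock algorithm of Chudak et al. raises dual variables only on sets that induce 2-connected subgraphs. Its guarantee can therefore be stated as follows.

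**Theorem 3.2** ([7, Theorem 4.1]). *For every $G$ and $w\ge0$, there are an fvs $F$ and numbers $y_S\ge0$, indexed by the sets $S$ for which $G[S]$ is connected and has minimum degree at least two, such that*
$$\sum_{S:v\in S}(d_S(v)-1)y_S\le w_v\quad(v\in V),\qquad w(F)\le2\sum_Sb(S)y_S.$$

**Proof of the upper bound in Theorem 2.1.** Suppose first that $K\ge K_0$, and let $x\in P_K(G)$. By Theorem 3.2 and Lemma 3.1,
$$w(F)\le192\cdot2^{\alpha(n,K)}\sum_Sy_S\sum_{v\in S}(d_S(v)-1)x_v\le192\cdot2^{\alpha(n,K)}\sum_{v\in V}w_vx_v.$$

Now let $K<K_0$ and $x\in P_K(G)\subseteq P_1(G)$. Take a valid inequality with coefficients $a_v\in\{0,\dots,K_0\}$, support $S$ and right-hand side $\beta$. Then
$$\beta\le K_0\tau(S)\le K_0\,x(S)\le\sum_va_v\,K_0x_v.$$
Hence $K_0x\in P_{K_0}(G)$. Since $\alpha(n,K_0)\le\alpha(n,K)$, we may take $c=192K_0$. □

## 4. A family of graphs

Fix $K\ge1$ and $J\ge4$, and let $k=2^J$. We construct a graph on which the constant vector $9/k$ will lie in $P^*_K$, even though it violates the density inequality for $S=V$ by a factor of order $k$.

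Define powers of two by
$$D_0=A_{J+1}(K+2),\qquad D_{i+1}=2^{D_i},$$
and put $R_i=D_{i-1}=\log_2D_i$ for $i\ge1$. By (4), $D_0\ge kA_1(K+2)\ge16kK$. Consequently, for all $i\ge1$,
$$R_i\ge16kK,\qquad R_i^2\le D_i,\qquad D_i^{5R_i}=2^{5R_i^2}\le D_{i+1}. \tag{6}$$

Every value $A_j(T)$ is obtained from $T$ by repeated exponentiation. We may therefore define $L$ and $N$ by
$$N=D_{L+1}=A_{J+1}(A_{J+1}(D_1)).$$

The vertex set $V$ consists of a set $U$ of $N$ vertices and sets $B_1,\dots,B_L$ of *hubs*, with $|B_i|=4N/D_i$. We call $i$ the *level* of the hubs in $B_i$. Write $B_{>i}=B_{i+1}\cup\dots\cup B_L$. Then
$$|B_{>i}|\le\frac{8N}{D_{i+1}}\quad(0\le i\le L),\qquad |V|\le1.1N. \tag{7}$$
Since $N\le A_{J+1}^{(4)}(K+2)$, inequality (4) also gives
$$|V|\le A_{J+1}^{(5)}(K+2)\le A_{J+2}^{(2)}(K+2)\le A_{J+3}(K+2). \tag{8}$$

We start with no edges and run the procedure of Fig. 1. It builds the levels in increasing order, and at level $i$ it joins each vertex of a set $U_i\subseteq U$ to one hub in $B_i$. Parts of a partition may be empty, and they are processed like any others. Let $G$ be the final graph, and let $G_i=G[U\cup B_1\cup\dots\cup B_i]$. A *block* is the set of levels built during a single call of Fill with $j=0$.

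```
Main
  1  Fill(J, U)
  2  Fill(J, U)

Fill(j, X)
  1  T ← D_{i+1}, where i is the number of levels built so far
  2  If j = 0
  3      Split X into X_1, ..., X_T, each of size at most N/T
  4      For r ← 1 to T:  AddLevel(X_r)
  5  Else
  6      Split X into X_1, ..., X_T so that any two vertices in the
         same part are at distance at least k in the current graph
  7      For r ← 1 to T:  Fill(j − 1, X_r)

AddLevel(X)
  1  Let i be the first level not yet built, and set U_i ← X
  2  For each u in X, following a fixed order of U
  3      Join u to a uniformly random hub among those in B_i that now
         have degree less than D_i and distance at least R_i from u
```

*Fig. 1. Construction of the graph.*

We check that the procedure can be carried out. Each level replaces the value $T=D_{i+1}$ by $2^T$. By induction on $j$, a call Fill$(j,X)$ replaces it by $A_{j+1}(T)$, so exactly $L$ levels are built. Such a call gives one new edge to each vertex of $X$. Hence every vertex of $U$ ends with degree two, $|E|=2N$, and $G_i$ has maximum degree at most $D_i$.

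Line 3 of Fill is possible because $T$ divides $N$. Line 6 is trivial for $i=0$. For $i\ge1$ it can be done by greedy coloring, because at most $D_i^k\le D_{i+1}$ vertices lie at distance less than $k$ from a given vertex.

In AddLevel, at most $N/D_i$ hubs of $B_i$ have degree $D_i$. By (6), at most $D_i^{R_i}\le N/D_i$ hubs lie at distance less than $R_i$ from $u$. At least $2N/D_i$ hubs remain, so each is chosen with probability at most $D_i/N$.

Put $\sigma_i=N/D_i^{4R_i}$.

**Lemma 4.1.** *For some outcome of the random choices, the following hold.*

(a) *If a block consists of the levels $i_0+1,\dots,i_1$, then the sets $U_{i_0+1},\dots,U_{i_1}$ are disjoint and each has size at most $N/D_{i_0+1}$. Any two vertices of their union are at distance at least $k$ in $G_{i_0}$.*

(b) *For each $i\ge1$, every cycle of $G_i$ that meets $B_i$ has more than $R_i$ edges.*

(c) *For each $i\ge1$, every subgraph of $G_i$ with $p$ vertices, where $1\le p\le\sigma_i$, has fewer than $(1+1/R_i)p$ edges.*

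**Proof.** For (a), we claim that whenever Fill$(j,X)$ is called, any two vertices of $X$ are at distance at least $k/2^j$. This is trivial for $j=J$. Suppose that it holds for a call with $j\ge1$, and consider the moment at which that call invokes Fill$(j-1,X_r)$. Call an edge *new* if it has been added since the start of Fill$(j,X)$, and *old* otherwise. Every new edge joins a vertex of $X_1\cup\dots\cup X_{r-1}$ to a hub that has no old edges.

Take a path between distinct vertices $u,u'\in X_r$. If all its edges are old, it has length at least $k$, by line 6. Otherwise, the part before its first new edge is an old path from $u$ to a vertex of $X-X_r$. This part has length at least $k/2^j$. The same is true of the part after the last new edge. In both cases the path has length at least $k/2^{j-1}$, which proves the claim. The case $j=0$, together with line 3, gives (a).

For (b), consider the last edge of the cycle to be added. It was added at level $i$, when its ends were at distance at least $R_i$.

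For (c), view the procedure as a sequence of steps indexed by the pairs $(i',u)$, where a step does nothing if $u\notin U_{i'}$. Each step creates at most one edge. An edge from $u$ to a given hub in $B_{i'}$ can be created only at step $(i',u)$. Whatever happened earlier, this occurs with probability at most $D_{i'}/N$. Hence any $q$ given pairs of vertices are all edges of $G_i$ with probability at most $(D_i/N)^q$.

Fix $i$ and $1\le p\le\sigma_i$. Write $D=D_i$, $R=R_i$ and $q=\lceil(1+1/R)p\rceil$. Note that $3pD/N\le D^{-3R}$. The probability that some $p$ vertices span at least $q$ edges of $G_i$ is at most
$$\binom{2N}{p}\binom{p^2}{q}\Big(\frac DN\Big)^q\le\Big(\frac{6N}p\Big)^p\Big(\frac{3pD}N\Big)^q\le\Big[18D\Big(\frac{3pD}N\Big)^{1/R}\Big]^p\le D^{-p}.$$
The sum of these bounds over all $p$ and $i$ is at most $\sum_i2/D_i<1$. □

We fix such an outcome for the rest of the note.

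## 5. The lower bound

Say that level $i$ is *crowded* in a subgraph $Q$ of $G$ if $Q$ contains more than $\sigma_i/R_i$ hubs of $B_i$. By (6), $8kKR_i\le D_i$, and hence
$$\frac{\sigma_i}{R_i}\ge\frac{8kKN}{D_{i+1}}. \tag{9}$$

We first show that a subgraph with few crowded levels is nearly a forest. We then show that, for weights with few distinct values, it is cheap to delete vertices so that few levels remain crowded.

**Lemma 5.1.** *If at most $K$ levels are crowded in a subgraph $Q$ of $G$, then $\mu(Q)\le4|E(Q)|/k$.*

**Proof.** We may assume that $Q$ has no isolated vertices. Let $m=|E(Q)|$, $Q_i=Q\cap G_i$ and $\delta_i=\mu(Q_i)-\mu(Q_{i-1})\ge0$. Then $\mu(Q)=\sum_i\delta_i$.

*Levels that are not crowded.* We claim that $\delta_i\le8m/R_i$ for every such level. Write $R=R_i$, and assume that $\delta_i>0$. In $Q_i$, replace $Q_{i-1}$ by a maximal spanning forest of $Q_{i-1}$, and then repeatedly delete vertices of degree at most one. The resulting graph $Q'$ has $\mu(Q')=\delta_i$. Let it have $p'$ vertices and $m'$ edges, so that $p'\le m'\le m$. Every cycle of $Q'$ meets the set $Y=V(Q')\cap B_i$, and $Y$ is non-empty.

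Suppose that $p'\le\sigma_i$. Every component of $Q'$ contains a cycle, so there are at most $p'/R$ components by Lemma 4.1(b). Also $m'-p'<p'/R$ by Lemma 4.1(c). Thus $\delta_i\le2m/R$.

Now suppose that $p'>\sigma_i$, so that $|Y|\le\sigma_i/R<m'/R$. If $\delta_i>8m'/R$, then Lemma 1.1 gives more than $4m'/R$ edge-disjoint $Y$-paths in $Q'$. Fewer than $2m'/R$ of them have more than $R/2$ edges. We can therefore choose $2|Y|$ of them with at most $R/2$ edges each. Their union has $q\le R|Y|\le\sigma_i$ edges. Each path has one interior vertex fewer than it has edges, so the union has $p\le|Y|+(q-2|Y|)$ vertices. Then
$$q\ge p+|Y|\ge p+q/R\ge(1+1/R)p,$$
contrary to Lemma 4.1(c). This proves the claim.

In total, the levels that are not crowded contribute at most $\sum_i8m/R_i\le16m/D_0\le m/k$. If no level is crowded, we are done.

*The block of the first crowded level.* Let $i$ be the lowest crowded level, and let its block consist of the levels $i_0+1,\dots,i_1$. Apply Lemma 1.1 to $Q_{i_1}$, taking for $Y$ its hubs in this block. The interior of a $Y$-path is a path in $G_{i_0}$ between two vertices of $U_{i_0+1}\cup\dots\cup U_{i_1}$. These two vertices are distinct, since no vertex of $U$ has two edges into the block. By Lemma 4.1(a), every $Y$-path has at least $k$ edges. So the whole block contributes
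$$\mu(Q_{i_1})-\mu(Q_{i_0})\le2m/k.$$

*Crowded levels in later blocks.* For such a level $i'$, Lemma 4.1(a) gives $\delta_{i'}\le|U_{i'}|\le N/D_{i+1}$. There are at most $K$ of these levels. Since level $i$ is crowded and $Q$ has no isolated vertices, $m>\sigma_i/R_i$. By (9), these levels contribute at most $KN/D_{i+1}\le m/k$.

The three bounds add up to $4m/k$. □

**Theorem 5.2.** *If $a\in\mathbb R^V_{\ge0}$ takes at most $K$ distinct non-zero values, then $G$ has an fvs $F$ with $a(F)\le9a(V)/k$.*

**Proof.** First delete all vertices with $a_v=0$. Group the others into at most $K$ classes according to their value. For a class $S$, let $i(S)$ be the least $i\in\{0,\dots,L\}$ with $k|B_{>i}|\le|S|$, and delete $S\cap B_{>i(S)}$. This removes at most a $1/k$ fraction of each class, at a total cost of at most $a(V)/k$. Let $H$ be the graph that remains.

Consider a level $i$ that is not one of the numbers $i(S)$. A hub of $B_i$ survives in $H$ only if its class $S$ has $i(S)>i$, and in that case $|S|<k|B_{>i}|$. By (7) and (9), the number of surviving hubs in $B_i$ is at most
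$$kK|B_{>i}|\le\frac{8kKN}{D_{i+1}}\le\frac{\sigma_i}{R_i}.$$
Thus at most $K$ levels are crowded in $H$, and Lemma 5.1 applies to every subgraph of $H$.

Give each edge of $H$ the cost $a_u$, where $u$ is its end in $U$. Scan the edges in order of non-increasing cost, and reject an edge if it closes a cycle with those already accepted. For $s\ge0$, let $H_s$ be the subgraph formed by the edges of cost greater than $s$. Exactly $\mu(H_s)$ of its edges are rejected. The total cost of the rejected edges is therefore
$$\int_0^\infty\mu(H_s)\,ds\le\frac4k\int_0^\infty|E(H_s)|\,ds\le\frac8k\,a(U),$$
because every vertex of $U$ has degree two in $G$. Deleting the end in $U$ of each rejected edge leaves a forest. All the deleted vertices together form the required fvs. □

**Proof of the lower bound in Theorem 2.1.** Let $x_v=9/k$ for all $v\in V$. We claim that $x\in P_K^*(G)$. Let $\sum_va_vx_v\ge\beta$ be a valid inequality with at most $K$ distinct non-zero coefficients. Let $a^+_v=\max(a_v,0)$ and $V^-=\{v:a_v<0\}$. Take the fvs $F$ given by Theorem 5.2 for $a^+$. The set $F\cup V^-$ is also an fvs, and $9/k\le1$. Hence
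$$\beta\le a^+(F)+a(V^-)\le\frac9k\big(a^+(V)+a(V^-)\big)=\sum_va_vx_v,$$
as claimed.

Now let $w_v$ be the degree of $v$ in $G$. Then $\sum_vw_vx_v=36N/k$. By (1) with $S=V$, and by (7), every fvs has weight at least $b(V)>0.9N$. The gap on this instance is thus at least $k/40$.

If $\alpha(n,K)\ge8$, take $J=\alpha(n,K)-4$. By (8) and the definition of $\alpha(n,K)$, the graph has fewer than $n$ vertices. Hence $g^*(n,K)\ge2^J/40=2^{\alpha(n,K)}/640$. If $\alpha(n,K)\le7$, the bound follows from $g^*(n,K)\ge1$. □

Taking $K=1$ gives the statement about unweighted graphs announced at the start.

**Corollary 5.3.** *Every graph with $n$ vertices and at least $3n/2$ edges has a non-empty vertex set $S$ with $\tau(S)\ge2^{-\alpha(n)}|S|/(6c)$. Conversely, whenever $\alpha(n)\ge8$, there is a graph with $0<|V|\le n$ and $|E|\ge3|V|/2$ in which $\tau(S)\le144\cdot2^{-\alpha(n)}|S|$ for every $S$.*

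**Proof.** Let $\varepsilon$ be the largest value of $\tau(S)/|S|$. The constant vector $\varepsilon$ is feasible for $(RANK)$. With the degrees as weights, it costs $2\varepsilon|E|$, while every fvs weighs at least $b(V)\ge|E|/3$. Theorem 2.1 gives $\varepsilon\ge2^{-\alpha(n)}/(6c)$.

For the converse, take the graph of Section 4 with $K=1$ and $J=\alpha(n)-4$. It has $2N\ge3|V|/2$ edges. Apply Theorem 5.2 to the incidence vector of $S$. □

Finally, the same graphs work for other deletion problems, such as planarization and deletion to treewidth at most $\eta$, for fixed $\eta\ge1$. A constant-factor approximation based on linear programming for the latter problem is listed as open in [6]. The next corollary shows that such a relaxation, if written in the vertex variables alone, needs an unbounded number of distinct coefficients per inequality.

**Corollary 5.4.** *Let $\mathcal G$ be a minor-closed class that contains all forests but not all graphs. Consider the problem of deleting a vertex set of least weight so that the remaining graph is in $\mathcal G$. For all sufficiently large $n$ and all $K\ge1$, the relaxation given by all valid inequalities with at most $K$ distinct non-zero coefficients has worst-case integrality gap $\Omega(2^{\alpha(n,K)})$. The implied constant depends only on $\mathcal G$.*

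**Proof.** Every fvs is a feasible solution, so every inequality valid for this problem is valid for FVS. Hence the constant vector $9/k$ is feasible for the relaxation on $G$. With the degrees as weights, it costs $36N/k$.

By a theorem of Mader [13], there is a constant $\gamma$ such that every graph in $\mathcal G$ has at most $\gamma$ edges per vertex. Replace each vertex of $U$ by an edge between its two neighbors. This gives a graph on the hubs with $N$ edges and at most $8N/D_1$ vertices, which is simple by Lemma 4.1(b). Deleting a set $F$ from $G$ destroys at most $w(F)$ of these $N$ edges, and the others form a minor of $G-F$. So $G-F\in\mathcal G$ implies
$$N-w(F)\le8\gamma N/D_1.$$
Once $J$ exceeds a constant depending only on $\gamma$, this gives $w(F)\ge N/2$, and the gap is at least $k/72$. Take $J=\alpha(n,K)-4$ as before. When $\alpha(n,K)$ is too small for this, it suffices that the gap is at least 1. □
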